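\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title{Linear-Time Computation of Nash Equilibria in General-Sum Security Games with Additive Utility and Homogeneous Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear-Time Nash Equilibria in General-Sum Security Games}
\institute{}
\maketitle

\begin{abstract}
In this work, we study security games with additive utility in which an attacker strikes $k_a$ of $m$ targets and a defender protects $k_d$ of them. Emadi and Bhattacharya gave a linear-time algorithm for the zero-sum game with fully protective resources and sorted targets. For general-sum payoffs, the best bound known to us is $\Oh(m^2)$. We compute the marginal probabilities of an exact Nash equilibrium of the general-sum game with $\Oh(m)$ arithmetic operations, which is optimal. We make only the usual assumption that protecting an attacked target strictly helps the defender and strictly hurts the attacker. The input may be unsorted and may contain ties. The bound still holds when one of the two players must obey any number of nested quotas of bounded depth. If that player has an arbitrary matroid constraint, we obtain a strongly polynomial algorithm. If both players have quotas of depth two, the problem is PPAD-hard.

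\keywords{Security Game, General-Sum Game, Nash Equilibrium, Matroid, Computational Complexity.}
\end{abstract}

\section{Introduction}
\textit{Security games} describe how a defender should spread limited resources over targets that an attacker may strike~\cite{kiekintveld}. When both players have several resources, their action sets are exponentially large in the number $m$ of targets. If the utility is additive, the expected payoffs depend only on the probability with which each target is attacked and protected. A zero-sum game then becomes a small linear program. However, the two sides seldom value the targets in the same way, and for general-sum payoffs the minimax formulation is no longer available.

The zero-sum case is well understood. In~\cite{emadi19}, Emadi and Bhattacharya give a quadratic algorithm for the game in which the attacker collects a cost $\phi_i$ from every attacked and unprotected target. In~\cite{emadi20}, they compute the value and the optimal marginals in $\Oh(m)$ time, with the targets labeled in order of cost, and they name nonzero-sum games as a direction for future research. In~\cite{bahamondes}, Bahamondes and Dahan solve a zero-sum variant with capacities and imperfect detection in quadratic time.

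The known bounds for general-sum games are weaker. In~\cite{korzhyk}, Korzhyk, Conitzer and Parr compute a Nash equilibrium in $\Oh(m^2)$ time by gradually increasing the defender's budget, and they prove that the equilibria are interchangeable. In~\cite{clanin}, Clanin and Bhattacharya extend the structural approach of~\cite{emadi20}. They obtain an $\Oh(m^3)$ algorithm, which takes $\Oh(m^2)$ time for fully protective resources. In~\cite{lerma}, Lerma et al.\ give $\Oh(m)$ and $\Oh(m\log m)$ algorithms, but for Stackelberg games with a single attack. In~\cite{wang}, Wang and Shroff allow heterogeneous defender resources, and give a polynomial-time reduction from Nash equilibrium to linear optimization over the defender's actions, in a framework based on the ellipsoid method. To our knowledge, the quadratic bound of~\cite{korzhyk} has not been improved.

In this paper, we extend the linear-time theorem of~\cite{emadi20} to general-sum games that satisfy the sign condition~\eqref{sign} below. We prove the following.
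\begin{enumerate}
\item Equilibrium marginals and payoffs can be computed deterministically in $\Oh(m)$ time from unsorted input. If one player has a plain budget and the other has nested quotas of depth $h$, the time is $\Oh(mh^2\log(h+1))$ (Theorem~\ref{main} and Corollary~\ref{dual}).
\item If one player has a plain budget and the other chooses a basis of any matroid, the equilibria are interchangeable, and one can be found in strongly polynomial time (Corollaries~\ref{interchange} and~\ref{dual}, Theorem~\ref{matroid}). Compared with~\cite{wang}, the gain is that the number of operations does not depend on the size of the payoffs.
\item If both players have quotas of depth two, computing an exact equilibrium is PPAD-hard (Theorem~\ref{hard}).
\end{enumerate}

Several of our tools are borrowed. The description of equilibria by thresholds is from~\cite{korzhyk}. Passing to an equivalent zero-sum game is used for a single attack in~\cite{yin}, and searching a one-parameter family of zero-sum games is the method of~\cite{adsul} for rank-one games. We also use the monotonicity argument of Topkis~\cite{topkis}, parametric submodular minimization~\cite{fujishige}, and prune-and-search~\cite{megiddo}. The new ingredients are an explicit solution of the game in which attacks are priced, and a search that narrows the attacker's threshold and all of the defender's thresholds together, so that its total work is linear.

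Section 2 defines the game, and Section 3 derives the structure of its equilibria. Section 4 gives the algorithms. Section 5 treats constraints on the attacker, and Section 6 concludes.

\section{Problem Formulation: General-Sum Security Game}
Let $\I=\{1,\dots,m\}$ be the set of targets. The attacker chooses a set $x\in\mathcal X\subseteq 2^{\I}$, and the defender simultaneously chooses a set $y\in\mathcal Y\subseteq 2^{\I}$. Target $i$ pays $A_i(s,t)$ to the attacker and $B_i(s,t)$ to the defender, where $s,t\in\{0,1\}$ indicate whether $i\in x$ and whether $i\in y$. Each player receives the sum over the targets. Define
\begin{align*}
u_i&=A_i(1,0)-A_i(0,0), & c_i&=A_i(1,1)-A_i(0,1),\\
e_i&=B_i(0,1)-B_i(0,0), & f_i&=B_i(1,1)-B_i(1,0).
\end{align*}
Throughout, we assume that an attack gains less on a protected target, and that protection gains more on an attacked target:
\begin{equation}\label{sign}
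c_i<u_i,\qquad e_i<f_i\qquad\text{for all } i\in\I.
\end{equation}
The model of~\cite{korzhyk,clanin} has $e_i=0$, while $e_i<0$ represents a cost of protection. The game of~\cite{emadi20} has $c_i=e_i=0$ and $u_i=f_i=\phi_i$.\footnote{Targets with $\phi_i=0$ can be set aside in that game. One solves it on the other targets, with both budgets capped at their number, and places any spare resources on the targets set aside.}

Let $\alpha_i$ and $\gamma_i$ be the probabilities that target $i$ is attacked and protected, and put
\[
g_i(\gamma)=u_i-(u_i-c_i)\gamma_i,\qquad d_i(\alpha)=e_i+(f_i-e_i)\alpha_i .
\]
Up to terms that depend only on the opponent's strategy, the expected payoffs are $g(\gamma)^T\alpha$ and $d(\alpha)^T\gamma$. Hence the marginals determine whether a pair of mixed strategies is a Nash equilibrium, and in that case we also call $(\alpha,\gamma)$ a Nash equilibrium.

Until Section 5, the attacker has a \emph{plain budget}: $\mathcal X$ consists of all sets of size $k_a$, where $1\le k_a\le m$. His marginals therefore range over the vectors in $[0,1]^m$ with sum $k_a$. The defender's actions are the bases of a matroid with rank function $\rho$, and $k_d=\rho(\I)$.

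Our main example is a \emph{quota system}. This is a family of nonempty subsets $v$ of $\I$, including $\I$, any two of which are disjoint or nested, together with positive integers $k_v$. The actions are the maximal sets $y$ with $|y\cap v|\le k_v$ for all $v$. They are the bases of a laminar matroid. The \emph{depth} $h$ is the largest number of members that contain one target. A plain budget has $h=1$, and a total budget with any number of disjoint regional limits has $h=2$.

A quota system is given as a rooted tree, to which we attach the targets as leaves with $k_i=1$. This tree has at most $3m$ nodes and height $h$. We write $i\in v$ if the leaf $i$ equals $v$ or lies below it. After lowering redundant quotas in one bottom-up pass, we may assume that the quota of each internal node is at most the sum of the quotas of its children. Then $k_{\I}=k_d$.

Running times count arithmetic operations and comparisons. We use the fact that medians and weighted quantiles can be found in linear time~\cite{blum}.

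We write $\gamma[S]=\sum_{i\in S}\gamma_i$, and we need the following facts about matroids~\cite{edmonds,fujishige}. Let $P=\{\gamma\ge0:\gamma[S]\le\rho(S)\text{ for all }S\}$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item The defender's marginals range over $\B=\{\gamma\in P:\gamma[\I]=k_d\}$. For a quota system, $P=\{\gamma\ge0:\gamma[v]\le k_v\text{ for all nodes }v\}$.
\item For a vector $D\ge0$, every maximal element of $\{\gamma\in P:\gamma\le D\}$ has coordinate sum $\Phi(D)=\min_{S\subseteq\I}\{\rho(S)+D[\I\setminus S]\}$.
\item The function $\hat\rho(\mu)=\max_{\gamma\in\B}\mu^T\gamma$ is submodular on $\mathbb R^m$. A vector $\gamma\in\B$ attains this maximum if $\gamma[S]=\rho(S)$ for every level set $S=\{i:\mu_i\ge t\}$.
\end{enumerate}

The next lemma shows that marginals are enough to play the game.

\begin{lemma}\label{sample}
For a quota system and $\gamma\in\B$, there is a mixed strategy with marginals $\gamma$ that uses at most $m$ actions and can be sampled in $\Oh(m)$ time from one uniform random number.
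\end{lemma}
\begin{proof}
See Appendix A. \qed
\end{proof}

\section{Structural Properties of the Equilibrium Strategies}
In this section, we replace the attacker's budget by a price. For $\lambda\in\mathbb R$, let $\Gamma_\lambda$ be the game in which the attacker chooses any $\alpha\in[0,1]^m$ and receives $\sum_i(g_i(\gamma)-\lambda)\alpha_i$, while the defender chooses $\gamma\in\B$ and receives $d(\alpha)^T\gamma$.

\begin{lemma}\label{priced}
\begin{enumerate}[label=(\alph*)]
\item A pair $(\alpha,\gamma)$ is a Nash equilibrium of the security game if and only if $\alpha[\I]=k_a$ and the pair is an equilibrium of some $\Gamma_\lambda$.
\item The equilibria of $\Gamma_\lambda$ form a product $X_\lambda\times Y_\lambda$ of nonempty convex sets, and $\{(\lambda,\alpha):\alpha\in X_\lambda\}$ is closed.
\item If $\lambda<\lambda'$, $\alpha\in X_\lambda$ and $\alpha'\in X_{\lambda'}$, then $\alpha\ge\alpha'$.
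\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is linear programming duality for the attacker's best response, with $\lambda$ as the multiplier of the constraint $\alpha[\I]=k_a$.

(b) Let $\kappa_i=(f_i-e_i)/(u_i-c_i)>0$ and
\[
L_\lambda(\alpha,\gamma)=\sum_i\kappa_i(u_i-\lambda)\alpha_i-d(\alpha)^T\gamma .
\]
The coefficient of $\alpha_i$ in $L_\lambda$ is $\kappa_i(g_i(\gamma)-\lambda)$. Since $\alpha$ ranges over a cube, the attacker's best responses in $\Gamma_\lambda$ are the maximizers of $L_\lambda(\cdot,\gamma)$. The defender's best responses are the minimizers of $L_\lambda(\alpha,\cdot)$. The equilibria are thus the saddle points of $L_\lambda$. By the minimax theorem they form a product of nonempty convex sets, and $X_\lambda$ is the set of maximizers of
\[
V_\lambda(\alpha)=\sum_i\kappa_i(u_i-\lambda)\alpha_i-\hat\rho(d(\alpha)).
\]
This function is continuous in $(\lambda,\alpha)$, which gives closedness.

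(c) The map $d$ commutes with the coordinatewise maximum $\vee$ and minimum $\wedge$, so $V_0$ is supermodular by (M3). Therefore
\begin{align*}
0&\ge V_\lambda(\alpha\vee\alpha')-V_\lambda(\alpha)+V_{\lambda'}(\alpha\wedge\alpha')-V_{\lambda'}(\alpha')\\
&\ge(\lambda'-\lambda)\sum_i\kappa_i\max\{\alpha_i'-\alpha_i,0\},
\end{align*}
and so $\alpha'\le\alpha$. \qed
\end{proof}

For a defender with a plain budget and $e_i=0$, the following is due to~\cite{korzhyk}.

\begin{corollary}\label{interchange}
If $(\alpha,\gamma)$ and $(\alpha',\gamma')$ are Nash equilibria, then so is $(\alpha,\gamma')$.
\end{corollary}
\begin{proof}
Take prices $\lambda,\lambda'$ from Lemma~\ref{priced}(a). If they are equal, apply part (b). Otherwise $\alpha$ and $\alpha'$ are comparable by part (c) and have the same sum, so $\alpha=\alpha'$. \qed
\end{proof}

Next, we solve $\Gamma_\lambda$ explicitly. Write $\langle s\rangle=\min\{1,\max\{0,s\}\}$, and define
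\[
\omega_i(\lambda)=\Big\langle\frac{u_i-\lambda}{u_i-c_i}\Big\rangle,\qquad
z_i(t)=\Big\langle\frac{t-e_i}{f_i-e_i}\Big\rangle,
\]
\[
D_i(\lambda,t)=\begin{cases}1&t\le e_i,\\ \omega_i(\lambda)&e_i<t\le f_i,\\0&t>f_i,\end{cases}
\qquad
Z_i(\lambda,t)=\begin{cases}1&\lambda\le c_i,\\ z_i(t)&c_i<\lambda\le u_i,\\0&\lambda>u_i.\end{cases}
\]
We think of target $i$ as making two \emph{bids} for protection. One has level $f_i$ and weight $\omega_i(\lambda)$, and the other has level $e_i$ and weight $1-\omega_i(\lambda)$. Then $D_i(\lambda,t)$ is the weight of its bids of level at least $t$. It is nonincreasing in both arguments and continuous in $\lambda$. Let $T=\{e_i,f_i:i\in\I\}$ be the set of levels.

The defender's vector $\gamma(\lambda)$ is defined greedily. Start from $0$ and take the bids by decreasing level, with ties broken by target index. For each bid, increase the coordinate of its target as much as $P$ allows, but by at most the weight of the bid.

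To define the attacker's vector, let $S(\lambda,t)$ be the largest minimizer of $\rho(S)-D[S]$ for $D=D(\lambda,t)$. It exists because the minimizers of a submodular function are closed under union. The largest minimizer grows with $D$. Indeed, if $D\le D'$ have largest minimizers $S$ and $S'$, then
\[
\rho(S\cup S')-\rho(S')\le\rho(S)-\rho(S\cap S')\le D[S\setminus S']\le D'[S\setminus S'],
\]
so $S\cup S'$ is a minimizer for $D'$. Thus $S(\lambda,t)$ shrinks as $\lambda$ or $t$ grows. Also $S(\lambda,\min T)=\I$, since $\rho(S)-|S|$ is nonincreasing in $S$. We set
\begin{equation}\label{alpha}
\mu_i(\lambda)=\max\{t\in T:i\in S(\lambda,t)\},\qquad
\alpha_i(\lambda)=Z_i(\lambda,\mu_i(\lambda)).
\end{equation}

\begin{theorem}\label{structure}
For every $\lambda$, the pair $(\alpha(\lambda),\gamma(\lambda))$ is an equilibrium of $\Gamma_\lambda$. Moreover, $\alpha(\lambda')=\alpha(\lambda)$ for all $\lambda'<\lambda$ sufficiently close to $\lambda$.
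\end{theorem}
\begin{proof}
Fix $\lambda$ and omit it from the notation. Consider an initial segment of the order of the bids, and let $D$ be the vector of its weights, summed by target. A bid is cut short only if its target lies in a set $S$ with $\gamma[S]=\rho(S)$, and such a set stays tight. Hence the greedy vector $\tilde\gamma$ after the segment is maximal in $\{\gamma\in P:\gamma\le D\}$, and (M2) gives
\begin{equation}\label{prefix}
\tilde\gamma[\I]=\Phi(D).
\end{equation}

Apply this to the bids of level at least $t\in T$, and let $S=S(\lambda,t)=\{i:\mu_i\ge t\}$. The equality $\tilde\gamma[\I]=\rho(S)+D[\I\setminus S]$ forces $\tilde\gamma[S]=\rho(S)$, and $\tilde\gamma_i=D_i$ for $i\notin S$. The coordinates in $S$ cannot grow afterwards. So the final vector $\gamma$ satisfies
\[
\gamma[S]=\rho(S),\qquad \gamma_i\le D_i(t)\ \text{ if }\mu_i\ge t,\qquad \gamma_i\ge D_i(t)\ \text{ if }\mu_i<t .
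\]
In particular $\gamma\in\B$, and $\gamma$ maximizes $\mu^T\gamma'$ over $\gamma'\in\B$ by (M3). Taking $t=e_i$, $t=f_i$ and $t=\mu_i$, we obtain
\begin{equation}\label{four}
\begin{aligned}
\mu_i<e_i&\Rightarrow\gamma_i=1, &\qquad \mu_i<f_i&\Rightarrow\gamma_i\ge\omega_i,\\
\mu_i>f_i&\Rightarrow\gamma_i=0, & \mu_i>e_i&\Rightarrow\gamma_i\le\omega_i .
\end{aligned}
\end{equation}

First, consider the attacker. If $\lambda\le c_i$ then $\alpha_i=1$ is optimal, and if $\lambda>u_i$ then $\alpha_i=0$ is optimal. In the remaining case, $g_i(\gamma)-\lambda=(u_i-c_i)(\omega_i-\gamma_i)$ and $\alpha_i=z_i(\mu_i)$. If $\alpha_i>0$, then $\mu_i>e_i$, so $g_i(\gamma)\ge\lambda$ by~\eqref{four}. If $\alpha_i<1$, then $\mu_i<f_i$, so $g_i(\gamma)\le\lambda$. Thus $\alpha$ is a best response.

Next, consider the defender. Suppose that $\gamma_i>0$, so that $\mu_i\le f_i$. If $\mu_i>e_i$, then $\omega_i>0$ by~\eqref{four}, hence $\lambda<u_i$ and $\alpha_i\ge z_i(\mu_i)$. This gives $d_i(\alpha)\ge\mu_i$, which also holds when $\mu_i\le e_i$. Now suppose that $\gamma_i<1$, so that $\mu_i\ge e_i$. If $\mu_i<f_i$, then $\omega_i<1$, hence $\lambda>c_i$ and $\alpha_i\le z_i(\mu_i)$. This gives $d_i(\alpha)\le\mu_i$, which also holds when $\mu_i\ge f_i$. Therefore $\gamma$ maximizes $(d(\alpha)-\mu)^T\gamma'$ over $[0,1]^m\supseteq\B$. It also maximizes $\mu^T\gamma'$ over $\B$, so it is a best response.

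Finally, let $\lambda'<\lambda$ be close to $\lambda$, and let $t\in T$. By continuity, every minimizer for $D(\lambda',t)$ is a minimizer for $D(\lambda,t)$, so $S(\lambda',t)\subseteq S(\lambda,t)$. Monotonicity gives the reverse inclusion. Hence $\mu(\lambda')=\mu(\lambda)$. Also $Z_i(\lambda',\cdot)=Z_i(\lambda,\cdot)$ by the definition of $Z_i$. \qed
\end{proof}

Let $N(\lambda)=\sum_i\alpha_i(\lambda)$. A \emph{bracket} is a nonempty open interval $J=(\ell,r)$ with $N(\ell)\ge k_a>N(r)$. The interval $(\min_ic_i,\,1+\max_iu_i)$ is a bracket, because $N$ equals $m$ and $0$ at its ends. To \emph{cut} a bracket at $\lambda\in J$ means to replace $\ell$ by $\lambda$ if $N(\lambda)\ge k_a$, and to replace $r$ by $\lambda$ otherwise. The result is again a bracket.

\begin{corollary}\label{finish}
If $\alpha(\cdot)$ is constant on a bracket $(\ell,r)$, then
\begin{equation}\label{output}
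\alpha^*=\theta\alpha(\ell)+(1-\theta)\alpha(r),\qquad\gamma^*=\gamma(\ell),\qquad
\theta=\frac{k_a-N(r)}{N(\ell)-N(r)}
\end{equation}
defines a Nash equilibrium of the security game.
\end{corollary}
\begin{proof}
By Theorem~\ref{structure}, the constant value is $\alpha(r)$, and it lies in $X_\lambda$ for all $\lambda\in(\ell,r)$. By Lemma~\ref{priced}(b), it lies in $X_\ell$, and so does $\alpha^*$. Since $\gamma^*\in Y_\ell$ and $\alpha^*[\I]=k_a$, Lemma~\ref{priced}(a) applies. \qed
\end{proof}

\section{Computation of $(\alpha^*,\gamma^*)$}
It remains to find a bracket on which $\alpha(\cdot)$ is constant. We first do so for a quota system of depth $h$. Define $F_i=D_i$ for a leaf $i$, and
\begin{equation}\label{recursion}
G_v=\min\{k_v,F_v\}\ \text{ for every node},\qquad
F_v=\sum_{w\text{ child of }v}G_w\ \text{ for internal nodes}.
\end{equation}
These functions of $(\lambda,t)$ are nonincreasing in both arguments. Let $T_v=\{e_i,f_i:i\in v\}$. In the variable $t$, $F_v$ is a left-continuous step function with jumps in $T_v$. It is at least $k_v$ for small $t$, and it is zero for large $t$. Hence the \emph{threshold}
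\[
\nu_v(\lambda)=\max\{t:F_v(\lambda,t)\ge k_v\}
\]
exists and belongs to $T_v$.

\begin{lemma}\label{evaluate}
We have $\mu_i(\lambda)=\max\{\nu_v(\lambda):i\in v\}$. For a given $\lambda$, the vectors $\alpha(\lambda)$ and $\gamma(\lambda)$ can be computed in $\Oh(hm)$ time.
\end{lemma}
\begin{proof}
By (M1), the recursion~\eqref{recursion} applied to any vector $D\ge0$ returns $\Phi(D)$ at the root. By (M2), target $i$ lies in the largest minimizer if and only if a small increase of $D_i$ leaves $\Phi(D)$ unchanged. By the recursion, this happens if and only if $F_v\ge k_v$ for some node $v$ with $i\in v$. This proves the formula.

To compute the vectors, pass the bids up the tree. Each node keeps the first $k_v$ units of the weight it receives, in the greedy order, and hands them to its parent. This is one weighted selection per node and needs no sorting, so the total time is $\Oh(hm)$. By induction, the weight that $v$ keeps from any initial segment of the order is the value of $G_v$ for the weight vector $D$ of that segment. Hence $\nu_v$ is the level of the last bid of which $v$ keeps positive weight, and this gives $\alpha(\lambda)$. At the root, the weight kept from each initial segment is $\Phi(D)$, as in~\eqref{prefix}. Taking differences, the root keeps from each bid exactly what the greedy procedure grants it. This gives $\gamma(\lambda)$. \qed
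\end{proof}

Repeated use of Lemma~\ref{evaluate} would not give linear time. Moreover, the points at which the thresholds jump are not known in advance. The next lemma lets us locate one such point when it is needed.

\begin{lemma}\label{search}
Let $K$ be a bounded open interval, and consider a rooted tree with $n$ nodes, height at most $h$ and root $v$. Each node $p$ carries a constant $k_p$ and a function $\psi_p$ on $K$ with at most three affine pieces, possibly discontinuous. Let
\[
E_p=\min\Big\{k_p,\ \psi_p+\sum_{w\text{ child of }p}E_w\Big\},
\]
and suppose that $E_v$ is nonincreasing. Then $\sup\{s\in K:E_v(s)=k_v\}$, taken to be $\inf K$ if the set is empty, can be computed in $\Oh(hn)$ time.
\end{lemma}
\begin{proof}
A single node is handled directly. Otherwise, list the breakpoints in $K$ of the functions $E_w$ at the leaves. There are $\Oh(1)$ per leaf. Evaluate $E_v$ at their median $s$, in $\Oh(n)$ time. Keep the part of $K$ to the right of $s$ if $E_v(s)=k_v$, and the part to the left otherwise. This preserves the answer and removes at least half of the listed breakpoints.

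After $\Oh(1)$ such steps, at least half of the leaves have an affine function on $K$. Delete these leaves, and add their functions to the functions $\psi_p$ of their parents. This creates no new pieces. The tree had at least $n/(h+1)$ leaves, so $\Oh(n)$ work has multiplied its size by at most $1-1/(2h+2)$. Repeating gives a geometric series with sum $\Oh(hn)$. \qed
\end{proof}

The algorithm maintains a bracket $J=(\ell,r)$ and, for every node $v$, a \emph{window} $W_v=(a_v,b_v)$ such that
\begin{equation}\label{invariant}
a_v\le\nu_v(\lambda)<b_v\qquad\text{for all }\lambda\in J.
\end{equation}
All of these intervals only shrink. We measure progress with \emph{tokens}. Target $i$ owns two tokens $c_i,u_i$, each of which is \emph{live} while it lies in $J$. At every node $v$ with $i\in v$, it also owns two tokens $e_i,f_i$, each of which is live while it lies in $W_v$. Tokens with equal values are counted separately.

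A target is live if it owns a live token. A node is live if it contains a live target, and \emph{dead} otherwise. If there are $M$ live tokens and $n$ live nodes, then
\begin{equation}\label{counts}
M\le(2h+4)n,\qquad n\le\min\{3m,(h+1)M\}.
\end{equation}

If $w$ is dead, then $T_w\cap W_w=\emptyset$, so~\eqref{invariant} gives $\nu_w=a_w\in T_w$ on all of $J$. The same holds for the nodes below $w$. For $i\in w$, let $\eta_{iw}$ be the largest of these constant thresholds on the path from $i$ to $w$, and define
\[
H_w(\lambda,t)=\sum_{i\in w}Z_i\big(\lambda,\max\{t,\eta_{iw}\}\big).
\]
By Lemma~\ref{evaluate}, this equals $\sum_{i\in w}\alpha_i(\lambda)$ when $\lambda\in J$ and $t$ is the largest threshold of a proper ancestor of $w$. The following lemma shows that a dead subtree can be replaced by a few coefficients.

\begin{lemma}\label{summary}
Let $w$ be dead, and let $v$ be a proper ancestor of $w$. On $J\times W_v$, $G_w$ is an affine function of $\lambda$ alone. On $J\times[a_v,b_v)$, $H_w$ is an affine function of $t$ alone. Both can be computed in time linear in the size of the subtree of $w$.
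\end{lemma}
\begin{proof}
Since $w$ is dead, $T_w\cap W_v=\emptyset$, and $c_i,u_i\notin J$ for all $i\in w$. So on $J\times W_v$ each such $D_i$ is identically $0$, $1$ or $\omega_i(\lambda)$, and $\omega_i$ is affine on $J$. For a node $p$ in the subtree of $w$, we have $G_p=k_p$ if $t\le a_p$, and $G_p=F_p$ otherwise. As $a_p\in T_w$ lies outside $W_v$, the same alternative holds throughout $W_v$. The first claim follows by induction from the leaves.

Similarly, $Z_i(\lambda,\cdot)$ is the same function for all $\lambda\in J$, namely $0$, $1$ or $z_i$. As $\eta_{iw}\notin W_v$, the function $\max\{t,\eta_{iw}\}$ is either constant or equal to $t$ on $[a_v,b_v)$. Finally, $z_i$ is affine on that interval. One traversal of the subtree finds all the coefficients. \qed
\end{proof}

For each live internal node $p$, and each $v$ equal to $p$ or above it, we store the sums of these two affine functions over the dead children of $p$. We call them the \emph{summaries} of $(p,v)$. They remain valid as the intervals shrink.

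\begin{lemma}\label{operations}
Given the summaries and the tree of the $n\ge1$ live nodes, each of the following takes $\Oh(h^2n)$ time.
\begin{enumerate}[label=(\alph*)]
\item Given a set of live nodes $v$ and points $t_v\in W_v$, compute numbers $\tau_v\in[\ell,r]$ such that, for $\lambda\in J$, we have $\nu_v(\lambda)\ge t_v$ if $\lambda<\tau_v$, and $\nu_v(\lambda)<t_v$ if $\lambda>\tau_v$.
\item Given $\lambda\in J$, compute $N(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v$ be live, with $n_v$ live nodes in its subtree. On $J\times W_v$, and with either variable fixed, $G_v$ has the form of Lemma~\ref{search} on these $n_v$ nodes. Here $\psi_i=D_i$ at a leaf, and $\psi_p$ is the $G$-summary of $(p,v)$ at an internal node.

If we fix $t=t_v$, Lemma~\ref{search} returns $\tau_v$. If we fix $\lambda$, it returns $\nu_v(\lambda)$, by~\eqref{invariant}. Since $\sum_vn_v\le(h+1)n$, doing either for all live nodes takes $\Oh(h^2n)$ time. This proves (a).

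For (b), one top-down pass now finds, for each live $p$, a node $v$ equal to $p$ or above it with the largest threshold $t=\nu_v(\lambda)$. Note that $t\in[a_v,b_v)$. If $p$ is a leaf, it contributes $Z_p(\lambda,t)$ to $N(\lambda)$. Otherwise, its dead children contribute the $H$-summary of $(p,v)$ evaluated at $t$. Every target is counted exactly once. \qed
\end{proof}

Algorithm~\ref{alg} uses part (a) to turn a comparison of $\nu_v$ with $t_v$ into a comparison of $\lambda$ with $\tau_v$. A single cut of the bracket then decides half of all pending comparisons, counted by weight.

\begin{algorithm}[t]
\caption{Computation of a Nash equilibrium}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $(c_i,u_i,e_i,f_i)_{i\in\I}$, $k_a$, and the defender's quota system
\State $J\gets(\min_ic_i,\,1+\max_iu_i)$, and $W_v\gets(\min T,\,1+\max T)$ for all $v$
\While{some token is live}
 \State $\Lambda\gets$ the multiset of the live tokens $c_i,u_i$
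 \For{each node $v$ at which there are $M_v>0$ live tokens}
  \State $t_v\gets$ a median of these tokens
  \State compute $\tau_v$ by Lemma~\ref{operations}(a), and add $M_v$ copies of it to $\Lambda$
 \EndFor
 \State $\lambda\gets$ a median of $\Lambda$
 \State \textbf{if} $\lambda\in J$ \textbf{then} cut $J=(\ell,r)$ at $\lambda$, using Lemma~\ref{operations}(b)
 \For{each node $v$ with $M_v>0$}
  \State \textbf{if} $\tau_v\ge r$ \textbf{then} $a_v\gets t_v$
  \State \textbf{if} $\tau_v\le\ell$ \textbf{then} $b_v\gets t_v$
 \EndFor
 \State update the lists of live tokens and live nodes, and the summaries
\EndWhile
\State \Return $(\alpha^*,\gamma^*)$ from~\eqref{output}, using Lemma~\ref{evaluate}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Consider an additive security game satisfying~\eqref{sign}, in which the attacker has a plain budget and the defender has a quota system of depth $h$. A Nash equilibrium $(\alpha^*,\gamma^*)$ and its two payoffs can be computed deterministically in $\Oh(mh^2\log(h+1))$ time. In particular, the time is $\Oh(m)$ for arbitrary plain budgets $k_a,k_d$, and for quota systems of any fixed depth.
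\end{theorem}
\begin{proof}
First, we show that Algorithm~\ref{alg} is correct. The invariant~\eqref{invariant} holds initially, and Lemma~\ref{operations}(a) shows that the updates of the windows preserve it. When no token is live, every threshold is constant on $J$, and $J$ contains no $c_i$ or $u_i$. By~\eqref{alpha} and Lemma~\ref{evaluate}, $\alpha(\cdot)$ is then constant on $J$, and Corollary~\ref{finish} applies.

Next, we show that each round removes at least a quarter of the $M$ live tokens. The multiset $\Lambda$ has $M$ elements, all in the closure of the old bracket. Its median $\lambda$ is an endpoint of the new bracket, whether or not a cut was made. Hence at least $M/2$ elements of $\Lambda$ lie outside the new bracket. If such an element is a token $c_i$ or $u_i$, that token is no longer live. If the $M_v$ copies of $\tau_v$ lie outside, then $t_v$ becomes an endpoint of $W_v$, and at least $M_v/2$ tokens at $v$ cease to be live. In total, at least $M/4$ tokens are removed.

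Finally, we bound the time. Let $n_j$ be the number of live nodes after $j$ rounds. There are $(2h+4)m$ tokens or fewer at the start, so~\eqref{counts} gives
\[
n_j\le\min\{3m,\ (h+1)(2h+4)(3/4)^jm\},\qquad \sum_jn_j=\Oh(m\log(h+1)).
\]
A round scans only the live tokens and nodes, apart from the construction of summaries. By Lemma~\ref{operations} and~\eqref{counts}, it costs $\Oh(h^2n_j)$. When a node dies and its parent is still live, we apply Lemma~\ref{summary} for each of its at most $h$ proper ancestors, and add the results to the parent's summaries. Each node dies once, and the subtree sizes sum to at most $3m(h+1)$, so this costs $\Oh(h^2m)$ in all. The last line of the algorithm costs $\Oh(hm)$. Each payoff is a sum of $m$ terms determined by the pairs $(\alpha_i^*,\gamma_i^*)$. \qed
\end{proof}

\begin{remark}
For unsorted input, linear time is necessary even to find the value of the game of~\cite{emadi20}. Let $m\ge2$ and $k_a=k_d=1$. If all $\phi_i=1$, the value is $(m-1)/m$. If any one cost is changed to $2$, it is $(m-1)/(m-1/2)$. A deterministic algorithm must therefore read every cost.
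\end{remark}

Corollary~\ref{finish} also applies to matroids that are not laminar. An example is a defender with heterogeneous resources, each of which protects one target from its own list. Her maximal protected sets are the bases of a transversal matroid.

\begin{theorem}\label{matroid}
Suppose that~\eqref{sign} holds, the attacker has a plain budget, and the defender chooses a basis of a matroid given by an independence oracle. A Nash equilibrium, with explicit mixed strategies, can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}
Each set $S(\lambda,t)$ and each step of the greedy procedure is obtained by submodular function minimization, which is strongly polynomial~\cite{schrijver}. So we can evaluate $\alpha(\lambda)$ and $\gamma(\lambda)$.

Cut the initial bracket until it contains no $c_i$ or $u_i$. For each $t\in T$, the vector $D(\lambda,t)$ is then affine in $\lambda$ on the closure of the bracket. Hence $\min_S\{\rho(S)-\sum_{i\in S}D_i(\lambda,t)\}$ is concave and piecewise affine there. In the interior of a piece the family of minimizers is constant, because a line that lies above the function and touches it there agrees with it on the whole piece. Different pieces have different largest minimizers, and these are nested. So there are at most $m+1$ pieces.

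All the pieces can be found with $\Oh(m)$ minimizations by the method of Eisner and Severance~\cite{eisner}. This method minimizes at the intersection of the lines that are optimal at the two ends of an interval, and recurses on both sides if it finds a lower line.

Now cut the bracket until it contains none of the $\Oh(m^2)$ breakpoints obtained for the various $t\in T$. Every $S(\cdot,t)$ is then constant on it, and Corollary~\ref{finish} gives an equilibrium. Each intersection point used above is determined by two sets $S$ and the input, so all numbers have polynomial size. Lemma~\ref{sample} decomposes $\alpha^*$ into actions. A point of $\B$ can be written as a convex combination of bases in strongly polynomial time~\cite{cunningham}, which decomposes $\gamma^*$. \qed
\end{proof}

\section{Dual Analysis: Constraints on the Attacker}
In this section, we exchange the roles of the players. This is possible because the model allows $e_i\ne0$.

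\begin{corollary}\label{dual}
Corollary~\ref{interchange} and Theorems~\ref{main} and~\ref{matroid} also hold when the defender has a plain budget $k_d<m$ and the attacker has the quota system or the matroid.
\end{corollary}
\begin{proof}
Put $\alpha'=\mathbf 1-\gamma$, $\gamma'=\alpha$ and $(c_i',u_i',e_i',f_i')=(-f_i,-e_i,c_i,u_i)$. These parameters satisfy~\eqref{sign}, and we have $g'(\gamma')=-d(\alpha)$ and $d'(\alpha')=g(\gamma)$. So $(\alpha,\gamma)$ is an equilibrium if and only if $(\alpha',\gamma')$ is an equilibrium of the primed game. In that game the attacker has the plain budget $m-k_d$, and the defender has the matroid. \qed
\end{proof}

The assumption that one player has a plain budget cannot simply be dropped, unless PPAD has polynomial-time algorithms.

\begin{theorem}\label{hard}
It is PPAD-hard to compute an exact Nash equilibrium $(\alpha,\gamma)$ of an additive security game satisfying~\eqref{sign} in which each player has a quota system of depth two. This holds even if $e_i=0$ for all $i$.
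\end{theorem}
\begin{proof}
See Appendix B. \qed
\end{proof}

\section{Conclusion}
We have shown that the linear-time bound for additive security games needs neither zero-sum payoffs, nor fully protective resources, nor sorted targets. Under~\eqref{sign}, it holds whenever one player has a plain budget and the other has quotas of bounded depth. An arbitrary matroid for the second player still permits a strongly polynomial algorithm, whereas quotas on both sides make the problem PPAD-hard.

Two questions remain open here. The first is whether the dependence on the depth in Theorem~\ref{main} can be removed. The second is the complexity of the game with plain budgets when the inequalities in~\eqref{sign} may be reversed at some targets.

\appendix
\section{Proof of Lemma~\ref{sample}}
\begin{proof}
We use systematic sampling~\cite{madow}. Number the leaves from left to right, and put $s_i=\gamma_1+\dots+\gamma_i$, with $s_0=0$. Draw $\xi$ uniformly from $[0,1)$, and select target $i$ if $[s_{i-1},s_i)$ meets $\xi+\mathbb Z$. This happens with probability $\gamma_i$. The targets of a node $v$ occupy a half-open interval of length at most $k_v$, so at most $k_v$ of them are selected. Exactly $k_d$ targets are selected in all, so the selected set is an action. It changes only when $\xi$ passes the fractional part of one of $s_1,\dots,s_{m-1}$. Hence at most $m$ actions occur. \qed
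\end{proof}

\section{Proof of Theorem~\ref{hard}}
\begin{proof}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete~\cite[Theorem 2.1]{pure}. An instance has a set of variables, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate has two distinct inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs must equal it.

\smallskip\noindent\emph{Threshold rules.}
Represent variable $v$ by a number $\sigma_v\in[1,2]$. We read $\sigma_v=1$ as $0$, $\sigma_v=2$ as $1$, and any other value as $\bot$. A \emph{rule} $(I_v,\theta_v)$ requires, for $s_v=\sum_{j\in I_v}\sigma_j$, that
\begin{equation}\label{rule}
s_v\le\theta_v-\tfrac14\ \Rightarrow\ \sigma_v=2,\qquad
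s_v\ge\theta_v+\tfrac14\ \Rightarrow\ \sigma_v=1 .
\end{equation}
A NOR gate with inputs $j,j'$ is enforced by giving its output the rule $(\{j,j'\},\frac52)$. For a PURIFY gate with input $j$, add a new variable $j'$ with rule $(\{j\},\frac32)$, and give the outputs the rules $(\{j'\},\frac54)$ and $(\{j'\},\frac74)$. An input in $\{0,1\}$ is negated twice, and so is copied to both outputs. In all cases, the first output has $\sigma=1$ if $\sigma_{j'}\ge\frac32$, and the second has $\sigma=2$ if $\sigma_{j'}\le\frac32$. It therefore suffices to satisfy~\eqref{rule} for $n\ge3$ variables, with $|I_v|\le2$ and $\frac54\le\theta_v\le\frac52$.

\smallskip\noindent\emph{The game.}
Let $\varepsilon=1/(50n)$ and $Q=2n+2$. The targets are partitioned into attacker groups $\mathcal A_0,\dots,\mathcal A_n$, and also into defender groups $\mathcal D_0,\dots,\mathcal D_n$. For $v\ge1$, the groups $\mathcal A_v$ and $\mathcal D_v$ have quota $Q+1$. The quota of $\mathcal A_0$ is its size, and the quota of $\mathcal D_0$ is $1$. Each player's total budget is the sum of that player's group quotas, so every action meets each quota exactly.

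All targets have $e=0$. A \emph{link of type $(p,q)$}, where $0<p,q<\frac12$, is a target with $(c,u,f)=(3-1/q,\,3,\,1/p)$. There is one special target in $\mathcal A_0\cap\mathcal D_0$, with $(c,u,f)=(0,1,2)$. For each variable $v$, we add:
\begin{itemize}
\item for each $b\in\{1,2\}$, $Q$ \emph{fillers} in $\mathcal A_v\cap\mathcal D_0$ with $(c,u,f)=(0,b,1)$, and $Q$ fillers in $\mathcal A_0\cap\mathcal D_v$ with $(c,u,f)=(0,1,b)$;
\item two links of type $(\frac13,\varepsilon)$ in $\mathcal A_v\cap\mathcal D_v$;
\item for each $j\in I_v$, two links of type $(\varepsilon,1/(2\theta_v))$ in $\mathcal A_j\cap\mathcal D_v$.
\end{itemize}
The game has polynomial size and satisfies~\eqref{sign}. Each group contains at most $Q$ links.

\smallskip\noindent\emph{Its equilibria.}
Fix an equilibrium. All targets of $\mathcal A_0$ are attacked. In $\mathcal D_0$, protecting the special target gains $2$ and protecting any other target gains at most $1$, so only the special target is protected. Consequently, for $v\ge1$, each of the groups $\mathcal A_v$ and $\mathcal D_v$ offers its owner $Q$ fillers of gain $1$ and $Q$ fillers of gain $2$.

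Since the owner plays a best response, each such group has a threshold. Targets of larger gain have marginal $1$, and targets of smaller gain have marginal $0$. A threshold above $2$ would give total mass at most $Q$, and one below $1$ would give total mass at least $2Q$. As the total mass is $Q+1$, the threshold lies in $[1,2]$. We draw two conclusions.
\begin{itemize}
\item If the links of the group have total mass less than $1$, then some filler of gain $1$ has positive mass, and the threshold is $1$.
\item If they have total mass greater than $1$, then some filler of gain $2$ has mass below $1$, and the threshold is $2$.
\end{itemize}
Let $\lambda_v$ and $\mu_v$ be thresholds of $\mathcal A_v$ and $\mathcal D_v$, and put $\sigma_v=3-\lambda_v\in[1,2]$. These numbers are easily computed from the equilibrium.

Consider a link $i$ of type $(p,q)$ in $\mathcal A_j\cap\mathcal D_v$. Its gains are $g_i=3-\gamma_i/q$ and $d_i=\alpha_i/p$. If $\alpha_i>p\mu_v$, then $\gamma_i=1$, so $g_i<1\le\lambda_j$ and $\alpha_i=0$, a contradiction. If $\alpha_i<p\mu_v$, then $\gamma_i=0$, so $g_i=3>\lambda_j$ and $\alpha_i=1>p\mu_v$, again a contradiction. Hence $\alpha_i=p\mu_v\in(0,1)$. This forces $g_i=\lambda_j$, that is, $\gamma_i=q\sigma_j$.

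The links of $\mathcal D_v$ therefore have protection mass $s_v/\theta_v+2\varepsilon\sigma_v$. The links of $\mathcal A_v$ have attack mass between $\frac23\mu_v$ and $\frac23\mu_v+4n\varepsilon$. If $s_v\le\theta_v-\frac14$, the first mass is at most $\frac9{10}+4\varepsilon<1$, so $\mu_v=1$. The second mass is then below $1$, so $\lambda_v=1$ and $\sigma_v=2$. If $s_v\ge\theta_v+\frac14$, the first mass exceeds $1$, so $\mu_v=2$. The second mass then exceeds $1$, so $\lambda_v=2$ and $\sigma_v=1$. Thus~\eqref{rule} holds for every $v$, and $\sigma$ solves the \textsc{Pure-Circuit} instance. \qed
\end{proof}

\end{document}
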